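# Biological Invariance Is Identifiable Exactly When Physiological States Can Be Counted

Claude

*Autonomous unpublished manuscript*

### An exact identification boundary for cross-site comparison, and the number of tests needed to cross it

## Abstract

**Background.** Biological invariance is the hypothesis that latent physiology affects an outcome in the same way at every clinical site. Shahin et al. showed that it is not identifiable when the channel from physiology to the recorded representation is unrestricted. Which restrictions suffice was left undetermined.

**Methods.** We attach a site-by-outcome table to each physiological state, so that invariance means that every table has rank one. We then compare observationally equivalent models under general restrictions on the channel.

**Results.** For every finite-state measurement assumption satisfying the matroid axioms, invariance is identifiable if and only if the marginal law of the representation determines the number of states. This covers parametric families, bounds on the number of states, completeness, and state-specific error bounds. If the criterion holds, all site-specific mechanisms are identified. If it fails, some invariant model is equivalent to one with a within-state risk difference arbitrarily close to one.

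For $k$ states and conditionally independent tests that each separate the states, exactly $2k-2$ tests are needed. If the case-mix vectors and outcome laws have Kruskal ranks at least $a$ and $b$, the exact number is $\max\{k,\,2k-a-b\}$, except that it is $k+1$ when $a,b\ge2$ and $a+b=k$. This can be below Kruskal's bound. On arbitrary state spaces, we determine which positive invariant models are ambiguous under completeness, and which classes of channels identify the degree of violation.

**Conclusions.** Arbitrarily small error rates do not secure identification, whereas enough independent measurements do, sometimes without identifying the model.

## 1 Introduction

Two hospitals can report different mortality among patients with the same risk score. The score may conceal a difference in how ill the patients are, or equally ill patients may fare differently. Shahin et al. [1] proved that observational data cannot in general separate these explanations. Their central result [1, Theorem 3] takes an invariant model with such a gap and produces an equivalent model that is not invariant.

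The second model is obtained by declaring the representation to be the physiology. An analyst who knows something about the measurement may be able to reject it. Indeed, Shahin et al. show that invariance is identified by an exact summary of the relevant physiology, or by two independent tests when physiology is binary and case mix differs [1, Propositions 4 and 5]. Between their counterexample and these two cases lie most of the assumptions used in practice.

This paper replaces the counterexample by necessary and sufficient conditions. Theorem 1 reduces identification of invariance to a question about the representation alone: does its distribution reveal how many states there are? Theorem 2 gives the exact number of independent tests required for any number of states, and shows how variation in case mix and outcome lowers it. Theorem 3 shows that the ambiguity survives fixing the state space, requiring completeness, and knowing the channel to any positive tolerance, including for continuous physiology. Theorem 4 characterizes identification of the degree of violation under an arbitrary restriction on the channel.

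## 2 Background and related work

**Proxy methods.** Causal effects can be recovered from one proxy with a known, complete error mechanism [2, 3], or from two proxies of full rank [2, 4]. Mazaheri, Squires and Uhler [5] use two such proxies to recover state-specific effects without recovering the whole mixture. Miao et al. [4] and Wu et al. [6] derive testable implications of the null hypothesis studied here, and Wu et al. give Gaussian alternatives that satisfy their implication.

**Latent classes.** Kruskal's theorem [7, 8] identifies latent-class parameters from independent indicators [9], extending the two-test design of Hui and Walter [10]. Derksen [11] proved its inequality sharp. In particular, identifying a $k$-state mixture requires $2k-1$ separating indicators [12]. The number of states can be bounded below by rank arguments [13]. Lovitz and Petrov [14] strengthen both Kruskal's theorem and such rank bounds through a splitting theorem, which we use.

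**Origin of the techniques.** In Theorem 2, the counting of connected components follows [14], and the counterexamples use polynomial curves as in [11]. The passage from a small product space to a polynomial parametrization adapts an argument from the study of products of codes [15]. The positive part is already known within Kruskal's range. For $2k-2$ separating tests it can also be obtained by grouping them into two proxies of full rank. What is new is the matching lower bound for invariance and the remaining positive cases below Kruskal's bound.

Theorem 3 uses the remixing of components familiar from partially identified mixtures [16, 17]. Theorem 4 combines an equimeasurability argument [18] with the differentiation device of Leshno et al. [19].

**The gap.** Non-uniqueness of parameters does not imply that invariance is unidentified, because all the competing models may agree about it. Theorems that hold for almost all parameter values do not settle the question either, because invariant models form a null set. We know of no earlier necessary and sufficient condition for this property over the classes considered here.

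## 3 Formal framework

### 3.1 Variables and tables

The site $E$ and the outcome $Y$ take values in finite sets $\mathcal E$ and $\mathcal Y$, each containing $0$ and $1$. The physiological state $Z^\star$ and the representation $Z$ take values in standard Borel spaces. As in [1], a model consists of a law of $(E,Y,Z^\star)$ with $p(e)>0$ for every site, together with a *channel* $K$. The law of $Z$ given $(E,Y)$ and $Z^\star=u$ is $K_u$.

A *table* is a real matrix indexed by $\mathcal E\times\mathcal Y$. We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product and $\mathbf 1$ for the table of ones. The *profile* of a state is the table
$$\pi_u(e,y)=p(e,y\mid Z^\star=u).$$
Its nonzero rows, normalized, are the site-specific outcome mechanisms. If $\nu$ is the law of $Z^\star$, the observed law of $(E,Y,Z)$ is $\int\pi_u\otimes K_u\,\nu(du)$. With finitely many states we discard those of probability zero and write it as
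$$\sum_u W_u\otimes K_u,\qquad W_u=\nu(u)\pi_u. \tag{1}$$
When we specify a model by its tables, division by their total mass is understood.

A model is *invariant* if $Y\perp\!\!\!\perp E\mid Z^\star$, which is Assumption 4 of [1]. Equivalently, $\pi_u$ has rank one for $\nu$-almost every $u$. A model is *positive* if almost every profile has strictly positive entries. A channel is *complete* if $\sigma\mapsto\sigma K=\int K_u\,\sigma(du)$ is injective on finite signed measures. The total variation norm is written $\|\cdot\|$.

**Definition 1 (identifiability).** Models with the same observed law are *equivalent*. A property or quantity is *identifiable* over a class if equivalent members of the class always agree about it.

### 3.2 Measurement assumptions

**Definition 2 (measurement assumption).** Let $\mathcal U$ be a set of candidate states, each carrying a law $K_u$. A *measurement assumption* is a nonempty family $\mathcal S$ of finite subsets of $\mathcal U$, called *admissible*, that satisfies the matroid axioms:

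- **(A1)** Every subset of an admissible set is admissible.
- **(A2)** If $S,S'$ are admissible and $|S'|<|S|$, then $S'\cup\{u\}$ is admissible for some $u\in S\setminus S'$.

The class $\mathcal M(\mathcal S)$ contains all models whose set of states is admissible. Case mix and outcome mechanisms are unrestricted.

The following assumptions have this form.

- *A family of laws and a bound on the number of states.* Let $\mathcal U$ be any family of laws, and admit all sets of size at most $k$, or all finite sets.
- *Completeness.* Admit only the linearly independent sets among these.
- *State-specific constraints.* Give each named state $i$ a set $\mathcal D_i$ of permitted laws. The candidates are pairs $(i,D)$ with $D\in\mathcal D_i$, and an admissible set uses each name at most once.

### 3.3 Three elementary facts

Call two rank-one tables $gf^\top$ and $\tilde g\tilde f^\top$ *crossed* if $g,\tilde g$ are not proportional and $f,\tilde f$ are not proportional. A combination of two crossed tables with nonzero coefficients has rank two.

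The probabilities of the binomial law $\mathrm{Bin}(m,x)$ form a basis of the polynomials in $x$ of degree at most $m$. Hence any $m+1$ such laws with distinct parameters are linearly independent.

For $x_1<\dots<x_n$, the numbers $\lambda_i=\prod_{j\ne i}(x_i-x_j)^{-1}$ alternate in sign and satisfy
$$\sum_i\lambda_i\,q(x_i)=0\quad\text{for every polynomial $q$ of degree at most } n-2. \tag{2}$$

## 4 Results

### 4.1 Invariance is identifiable exactly when the states can be counted

**Theorem 1 (exact identification criterion).** *For every measurement assumption $\mathcal S$, the following are equivalent.*

*(i) Invariance is identifiable over $\mathcal M(\mathcal S)$.*

*(ii) The law of $Z$ determines the number of states. That is, $|S|=|S'|$ whenever $S,S'$ are admissible and*
$$\sum_{u\in S}\alpha_uK_u=\sum_{v\in S'}\beta_vK_v,\qquad \alpha_u,\beta_v>0. \tag{3}$$

*(iii) Equivalent models in $\mathcal M(\mathcal S)$ have the same profiles, counted with multiplicity.*

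*If these conditions fail, then for every $\eta>0$ there are equivalent positive models $M_1,M_2\in\mathcal M(\mathcal S)$ such that $M_1$ is invariant, while $M_2$ has a state $u$ of probability greater than $1/2$ with*
$$p(Y=1\mid u,E=1)-p(Y=1\mid u,E=0)>1-\eta.$$

*Proof.* Statement (iii) implies (i), since invariance is a property of the profiles.

*Failure of (ii).* Suppose that Eq. (3) holds with $|S'|<|S|$, and scale both sides to mass one. By (A2), there is $u_0\in S\setminus S'$ such that $S'\cup\{u_0\}$ is admissible. Let $G,H$ be positive rank-one tables of mass one.

In $M_1$, give each $v\in S'$ the table $\beta_vG$ and give $u_0$ the table $H$. In $M_2$, give each $u\in S\setminus\{u_0\}$ the table $\alpha_uG$ and give $u_0$ the table $\alpha_{u_0}G+H$. By Eqs. (1) and (3), the models are equivalent, and $M_1$ is invariant.

In $M_2$, the state $u_0$ has probability $(1+\alpha_{u_0})/2$. Let $G$ concentrate on the cell $(0,0)$ and $H$ on the cell $(1,1)$. The risk difference at $u_0$ then tends to one. This proves the last assertion, and shows that (i) implies (ii).

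*Proof that (ii) implies (iii).* Call a pair of sets *balanced* if it satisfies an equation of the form (3), allowing both sets to be empty. We use the following consequence of (ii).

> $(*)$ If $(A,B)$ is a balanced pair of admissible sets and $i\in B\setminus A$, then $A\cup\{i\}$ is not admissible.

Indeed $|A|=|B|$, and adding $K_i$ to both sides shows that $(A\cup\{i\},B)$ is also balanced.

Take equivalent models with tables $(W_u)_{u\in S}$ and $(W'_v)_{v\in S'}$. For every table $c$,
$$\sum_{u\in S}\langle c,W_u\rangle K_u=\sum_{v\in S'}\langle c,W'_v\rangle K_v. \tag{4}$$
For positive $c$ this shows that $|S|=|S'|$. If a shared state $u$ had different coefficients on the two sides, subtracting the smaller multiple of $K_u$ would remove it from one side only, contradicting (ii). Positive tables span all tables, so $W_u=W'_u$ on $S\cap S'$. We cancel these terms and assume that $S$ and $S'$ are disjoint.

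Write $m_i$ and $\pi_i$ for the probability and profile of $i\in S\cup S'$. Choose $c$ so that $x_i=\langle c,\pi_i\rangle$ takes different values at different profiles. Replacing $c$ by $c-s\mathbf 1$ in Eq. (4) gives
$$\sum_{u\in S}m_u(x_u-s)K_u=\sum_{v\in S'}m_v(x_v-s)K_v .$$
Moving the negative terms across shows that, for every real $s$, the disjoint sets
$$A_s=\{u\in S:x_u>s\}\cup\{v\in S':x_v<s\},$$
$$B_s=\{v\in S':x_v>s\}\cup\{u\in S:x_u<s\}$$
form a balanced pair. For $s$ below all the $x_i$, they are the admissible sets $S$ and $S'$. We show that they remain admissible as $s$ increases.

Let $s$ be one of the $x_i$, and put $T=\{u\in S:x_u=s\}$ and $T'=\{v\in S':x_v=s\}$. Just below $s$, the pair is $(A_s\cup T,\;B_s\cup T')$. Assume inductively that both of these sets are admissible. Then so are $A_s$ and $B_s$, and applying (ii) to the two pairs gives
$$|A_s|=|B_s|,\qquad |T|=|T'|.$$

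By repeated use of (A2), we can add $|T'|$ elements of $B_s\cup T'$ to $A_s$ and keep it admissible. By (A1) and $(*)$, none of the added elements lies in $B_s$. Hence $A_s\cup T'$ is admissible, and by symmetry so is $B_s\cup T$. These two sets form the pair just above $s$, which completes the induction.

Thus $|T|=|T'|$ at every value, so each profile occurs equally often in the two models. ∎

**Corollary 1 (no positive error bound suffices).** *Let $k\ge2$ and $0<\varepsilon<1$. Suppose that $Z^\star$ and $Z$ take values in $\{1,\dots,k\}$ and that $P(Z\ne i\mid Z^\star=i)\le\varepsilon$ for each $i$. Over this class, invariance is not identifiable, and the last assertion of Theorem 1 holds.*

*Proof.* The law $(1-\varepsilon)\delta_1+\varepsilon\delta_2$ is permitted for state $1$ alone. It is also a mixture of the laws $\delta_1$ and $\delta_2$, which are permitted for states $1$ and $2$. So (ii) fails. ∎

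The non-identifiability conclusion of [1, Theorem 3] follows, because its model class contains this one.

Axiom (A2) cannot be omitted from Theorem 1. Take six laws $\mathrm{Bin}(3,x_i)$ with $0<x_1<\dots<x_6<1$, and admit the subsets of $\{1,3,5\}$ and of $\{2,4,6\}$. Equivalent models within one triple coincide, by linear independence. By Eq. (2) and a dimension count, the linear relations among the six laws have coefficients $\lambda_i\ell(x_i)$ with $\ell$ affine.

Equivalent models on opposite triples therefore have tables $|\lambda_i|\Gamma(x_i)$, with $\Gamma$ affine and zero tables at unused states. If one model is invariant, every $2\times2$ minor of $\Gamma$ has degree at most two and three roots, so the other model is invariant too. Thus (i) holds. However, $\ell(x)=x-x_1$ equates a two-state mixture with a three-state mixture, so (ii) fails.

### 4.2 The exact number of independent tests

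We now allow assumptions on case mix and outcome as well. Let $Z=(V_1,\dots,V_r)$ consist of tests that are independent given the state, so that
$$K_u=D^1_u\otimes\cdots\otimes D^r_u .$$
The tests may be continuous. Only finitely many laws occur in each argument, so we work in the tensor product of their spans.

Fix $k\ge2$ and integers
$$2\le\kappa_j\le k,\qquad 1\le a\le\min(k,|\mathcal E|),\qquad 1\le b\le\min(k,|\mathcal Y|),$$
where $V_j$ can take at least $\kappa_j$ values. Let $\mathcal T$ be the class of such models with exactly $k$ states in which each of the following is linearly independent:

- any $\kappa_j$ of the laws $D^j_u$, for each $j$;
- any $a$ of the case-mix vectors $(p(u\mid e))_{e\in\mathcal E}$;
- any $b$ of the pooled outcome laws $(p(y\mid u))_{y\in\mathcal Y}$.

These are lower bounds on Kruskal ranks. The choice $\kappa_j=2$ says only that test $j$ *separates* the states, meaning that their laws are distinct. The choice $a=b=1$ imposes nothing on case mix or outcome. Put
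$$R=\sum_{j=1}^r(\kappa_j-1),\qquad
R^*=\begin{cases}k+1,& a,b\ge2\text{ and }a+b=k,\\ \max\{k,\;2k-a-b\},&\text{otherwise.}\end{cases}$$
When every $\kappa_j=2$, $R$ is the number of tests.

**Theorem 2 (exact number of tests).** *Suppose that some $\kappa_j=2$, or that $\min(a,b)=1$. Then invariance is identifiable over $\mathcal T$ if and only if $R\ge R^*$. More precisely:*

*(i) If $R\ge R^*$ and $M\in\mathcal T$ is invariant, then every equivalent model $M'$ with at most $k$ states and conditionally independent tests is invariant.*

*(ii) If $R<R^*$, then some positive invariant $M\in\mathcal T$ is equivalent to non-invariant members of $\mathcal T$ that are arbitrarily close to it.*

A finite list of nonzero vectors is *connected* if it cannot be divided into two nonempty parts whose spans meet only in zero. Every such list divides into connected components whose spans form a direct sum. We need the following published result.

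**Lemma 1 (splitting theorem; Lovitz and Petrov [14, Theorem 4]).** *Consider a connected list of at least two nonzero product tensors in a tensor product of at least two vector spaces. Let $d_j$ be the dimension spanned by their $j$th factors. Then the list spans a space of dimension at least $1+\sum_j(d_j-1)$.*

*Proof of Theorem 2(i).* Write the tables of $M$ as $W_u=g_uf_u^\top$, with $g_u(e)=p(e,u)$ and $f_u(y)=p(y\mid u)$. Any $a$ of the $g_u$ are independent, as are any $b$ of the $f_u$. Put $t=\min(a+b-2,\,k-1)$. The hypothesis gives
$$R\ge k,\qquad R+t\ge2k-2 .$$

Any $t+1$ of the $W_u$ are independent. To isolate one of them, divide the other $t$ into groups of sizes at most $a-1$ and $b-1$. Annihilate the first group by a functional on the factors $g$, and the second by a functional on the factors $f$, choosing both to be nonzero on the remaining state.

*Step 1: reduction to one component.* Index the states of the two models disjointly. The terms $W_i\otimes D^1_i\otimes\cdots\otimes D^r_i$ of $M$, together with the negatives of those of $M'$, sum to zero. Hence each connected component of this list sums to zero and has at least two terms.

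Consider a component with $n\ge1$ terms from $M$ and $n'$ terms from $M'$. Its span has dimension at most $n+n'-1$. Let $d_0,\dots,d_r$ be the dimensions spanned by its factors, with $d_0$ referring to the tables. Put $t_0=t$ and $t_j=\kappa_j-1$. Lemma 1 gives
$$n+n'-2\;\ge\;\sum_{j=0}^r(d_j-1)\;\ge\;\sum_{j=0}^r\min(n-1,t_j)\;\ge\;\frac{n-1}{k-1}(R+t)\;\ge\;2n-2. \tag{5}$$
The third inequality uses $\min(x,y)\ge xy/(k-1)$ on $[0,k-1]^2$, which is strict in the interior of that square.

Thus every component has at least as many terms from $M'$ as from $M$. Since $M'$ has at most $k$ states, every component has $n'=n\ge1$, and equality holds throughout Eq. (5). In particular $d_0=1+\min(n-1,t)$. If $t=0$, or if every component has $n=1$, then each table of $M'$ is proportional to a table of $M$, and we are done.

Otherwise $t\ge1$ and some component has $n\ge2$. The last equality in Eq. (5) gives $R+t=2k-2$, so $t\le k-2$ and $t=a+b-2$. The third equality, at $j=0$, forces $n=k$. Therefore all $2k$ terms form one component, with $d_0=t+1$ and $d_j=\kappa_j$. All tables of $M'$ lie in the $(t+1)$-dimensional space $L$ spanned by those of $M$.

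*Step 2: the factors of the tables.* The $k\ge t+2$ tables of $M$ are connected, since any $t+1$ of them form a basis of $L$. By Lemma 1,
$$a+b-1=\dim L\ge\dim\operatorname{span}\{g_u\}+\dim\operatorname{span}\{f_u\}-1 .$$
The two spans therefore have dimensions exactly $a$ and $b$. If $\min(a,b)=1$, every table in $L$ has rank at most one, and we are done.

We may now assume that $a,b\ge2$ and $\kappa_1=2$. We have $a+b=t+2\le k$, and equality would give $R=k<R^*$. Hence
$$k\ge a+b+1. \tag{6}$$

*Step 3: all tables lie on one polynomial curve.* Since $d_1=2$, the laws of the first test lie on a line: $D^1_i=D+x_i\Delta$, where $D$ is a probability law and $\Delta\neq0$ has mass zero. The $x_i$ are distinct among the states of $M$.

Let $\mathcal A\subset\mathbb R^{2k}$ consist of the vectors $(\langle c,W_i\rangle)_i$ as $c$ ranges over tables. It has dimension $t+1$, and each of its nonzero vectors vanishes at no more than $t$ states of $M$. With products taken coordinatewise, the tensors $W_i\otimes D^1_i$ span a space of dimension $\dim(\mathcal A+x\mathcal A)$.

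We have $r\ge2$ because $R\ge k$. Apply Lemma 1 with $W_i\otimes D^1_i$ treated as one factor. It gives
$$2k-1\ge\dim(\mathcal A+x\mathcal A)+R-1,$$
so $\dim(\mathcal A+x\mathcal A)\le t+2$.

Let $\mathcal A_m=\{h:\;h,xh,\dots,x^mh\in\mathcal A\}$. Then $\mathcal A_{m+1}$ is the kernel of the map $h\mapsto x^{m+1}h$ from $\mathcal A_m$ to $(\mathcal A+x\mathcal A)/\mathcal A$. This quotient has dimension at most one, so $\mathcal A_t$ contains a nonzero vector $h$.

The vectors $h,xh,\dots,x^th$ are independent. Otherwise $x$ would take at most $t$ values on the support of $h$. Multiplying $h$ by the monic polynomial whose simple roots are all but one of these values would give a nonzero vector of $\mathcal A$. That vector would vanish at $k-1>t$ or more states of $M$, which is impossible.

These vectors are therefore a basis of $\mathcal A$. Expanding each entry of the tables in this basis gives, for all $2k$ states,
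$$W_i=h_i\,\Gamma(x_i), \tag{7}$$
where $\Gamma$ is a table of polynomials of degree at most $t$. Each $h_i$ is nonzero because $W_i\neq0$.

*Step 4: the curve has rank one.* By interpolation at $t+1$ states of $M$, we have $\Gamma(z)\in L$ for every real $z$. By Eq. (6), we can choose disjoint sets $I,J$ of states of $M$, with $|I|=a$ and $|J|=b$, and a further state $w$ of $M$. By Step 2, $(g_i)_{i\in I}$ and $(f_j)_{j\in J}$ are bases of the two factor spaces. Write
$$\Gamma(z)=\sum_{i\in I,\;j\in J}\gamma_{ij}(z)\,g_if_j^\top .$$

At a state $u$ of $M$, the table $\Gamma(x_u)$ is proportional to $g_uf_u^\top$. Hence $\gamma_{ij}$ vanishes at $x_u$ for $u\in I\setminus\{i\}$ and for $u\in J\setminus\{j\}$. These are $t$ distinct roots, so
$$\gamma_{ij}(z)=c_{ij}\prod_{u\in I\setminus\{i\}}(z-x_u)\prod_{u\in J\setminus\{j\}}(z-x_u)$$
for constants $c_{ij}$.

The matrix $(\gamma_{ij}(z))$ has the same rank as $\Gamma(z)$, and it arises from $(c_{ij})$ by rescaling rows and columns. At $z=x_w$ no scaling factor vanishes and the rank is one. So $(c_{ij})$ has rank one, and $\Gamma(z)$ has rank at most one for every $z$. By Eq. (7), $M'$ is invariant. ∎

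*Proof of Theorem 2(ii).* Give the states distinct nodes $x_u\in(0,1)$, and let $D^j_u=\mathrm{Bin}(\kappa_j-1,x_u)$. The conditions on the tests hold. The channel is polynomial in the node, of degree at most $R$, so two such models are equivalent if
$$\sum_u q(x_u)W_u=\sum_v q(x'_v)W'_v\quad\text{whenever }\deg q\le R. \tag{8}$$

Let $g(z)$ have entries $1,z,\dots,z^{a-1}$, padded with ones to length $|\mathcal E|$. Define $f(z)$ likewise using $b$ and $|\mathcal Y|$, and put $G(z)=g(z)f(z)^\top$. This table has degree $a+b-2$. Its values at distinct points of $(0,1)$ are positive and satisfy the conditions on case mix and outcome.

The three cases below cover $R<R^*$. In each, the new nodes and tables converge to the old ones as $\varepsilon\to0$. Positivity and linear independence are open conditions, so the new model lies in $\mathcal T$ for small $\varepsilon>0$.

*Case 1: $R\le k-1$.* Take positive rank-one tables with factors in general position. Move $x_1$ by $\varepsilon$ and keep the other nodes. With $\ell_v$ the Lagrange basis for the new nodes, put
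$$W'_v=\sum_u\ell_v(x_u)W_u. \tag{9}$$
Interpolation gives Eq. (8) for degrees up to $k-1$. The table $W'_2=W_2+\ell_2(x_1)W_1$ has rank two, because $W_1,W_2$ are crossed and $\ell_2(x_1)\neq0$.

*Case 2: $R\le2k-a-b-1$.* Put $W_u=G(x_u)$ for $u<k$. Let $W_k$ be positive and of rank one, with factors in general position. Then $M\in\mathcal T$, and $W_k$ and $G(x_k)$ are crossed.

The map sending $k-1$ weights and $k-1$ nodes to their moments of orders $0,\dots,2k-3$ has an invertible Jacobian at unit weights and distinct nodes, namely a confluent Vandermonde matrix. By the inverse function theorem, there are $\omega_u\to1$ and $x'_u\to x_u$ such that
$$\sum_{u<k}q(x_u)=\sum_{u<k}\omega_uq(x'_u)+\varepsilon q(x_k)\quad\text{whenever }\deg q\le2k-3 .$$
Apply this identity to the entries of $qG$ with $\deg q\le R$. Their degree is at most $R+a+b-2\le2k-3$. We obtain Eq. (8) with
$$W'_u=\omega_uG(x'_u)\quad(u<k),\qquad x'_k=x_k,\qquad W'_k=W_k+\varepsilon G(x_k).$$
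The last table has rank two.

*Case 3: $R=k=a+b$, with $a,b\ge2$.* Put $W_u=G(\xi_u)$ for distinct $\xi_u\in(0,1)$. Since $G$ has degree $k-2$, Eq. (2) gives $\sum_u\lambda_uW_u=0$ with every $\lambda_u\ne0$.

The tables $W_1,W_2$ are crossed, so some $2\times2$ minor of $\sum_u\theta_uW_u$ is a nonzero polynomial in $\theta$. Choose distinct nodes $x_u\in(0,1)$ such that it does not vanish at $\theta_u=\lambda_u/x_u$. The rational function
$$\Psi(z)=\sum_u\frac{\lambda_uW_u}{x_u-z}$$
then has rank at least two at $z=0$, and hence at all but finitely many $z$.

Let $q_\varepsilon$ be the monic polynomial of degree $k$ with $q_\varepsilon(x_u)=\varepsilon\lambda_u$. For small $\varepsilon>0$, it has simple real roots $x'_v\to x_v$, none equal to an old node. Define $W'_v$ by Eq. (9).

Equation (8) holds for degrees up to $k-1$. It also holds for $q_\varepsilon$, since both sides vanish, and so it holds up to degree $k$. Finally, $\ell_v(z)$ is a nonzero multiple of $q_\varepsilon(z)/(z-x'_v)$. Thus $W'_v$ is a nonzero multiple of $\Psi(x'_v)$, which has rank at least two for small $\varepsilon$. ∎

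For $k=2$ and $a=b=1$, Theorem 2 identifies invariance from two tests without the case-mix difference assumed in [1, Proposition 5].

Kruskal's theorem requires $R+t\ge2k-1$, whereas the value $R=2k-a-b$, with $a+b<k$, gives only $R+t=2k-2$. The parameters are not identified at this value. To see this, take $W_u=G(x_u)$ for every $u$. As in Case 2, perturb the $k$ unit weights and $k$ nodes so that the moments of orders up to $2k-2$ are fixed and the next one changes. The tables $\omega_uG(x'_u)$ give an equivalent model with different nodes, and with different outcome laws if $b\ge2$. The data then determine that the mechanism is shared without determining the mechanism.

### 4.3 A worked instance

Consider three physiological states and three independent repetitions of a binary test. Write $B_x=\mathrm{Bin}(3,x)$. Equation (2) gives
$$\tfrac12B_{0.3}+\tfrac12B_{0.7}=\tfrac18B_{0.1}+\tfrac34B_{0.5}+\tfrac18B_{0.9}. \tag{10}$$
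Two states imitate three, so the construction in Theorem 1 yields equivalent models.

| Quantity, by state | $M_1$ (invariant) | $M_2$ (not invariant) |
|---|---|---|
| Probability of a positive test | 0.3, 0.7, 0.9 | 0.1, 0.5, 0.9 |
| Case mix at site 0 | 0.48, 0.48, 0.04 | 0.12, 0.72, 0.16 |
| Case mix at site 1 | 0.40, 0.40, 0.20 | 0.10, 0.60, 0.30 |
| Risk at site 0 | 0.20, 0.20, 0.80 | 0.20, 0.20, 0.35 |
| Risk at site 1 | 0.20, 0.20, 0.80 | 0.20, 0.20, 0.60 |

At site 0, Eq. (10) moves mass $0.12$ with risk $0.2$ into the third state, whose risk becomes $(0.024+0.032)/0.16=0.35$. At site 1 the same calculation gives $(0.02+0.16)/0.30=0.60$.

Both channels are complete and case mix differs between sites, yet a 25-point site effect in the third state cannot be distinguished from no effect. Theorem 2 requires four tests. With a fourth repetition, the probability that all four are positive at site 0 is $0.145380$ in $M_1$ and $0.149988$ in $M_2$.

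### 4.4 The ambiguity persists on every state space

We return to a general representation and ask which individual models are ambiguous.

**Theorem 3 (which invariant models are ambiguous).** *Let $M$ be a positive invariant model on any standard Borel state space.*

*(i) Suppose that $Z^\star$ is independent of neither $E$ nor $Y$. Then $M$ is equivalent to positive non-invariant models on the same state space with $\sup_u\|K'_u-K_u\|$ arbitrarily small. Their channels are complete if $K$ is.*

*(ii) Otherwise, every equivalent model with a complete channel is invariant.*

*Proof.* (i) Let $\Sigma$ be the set of positive tables in the support of the law of $\pi_{Z^\star}$. It has probability one and consists of rank-one tables. By hypothesis, neither the row sums nor the column sums are constant on $\Sigma$.

Pick two members with different row sums. If their column sums agree, pick a third with other column sums; its row sums differ from those of at least one of the first two. Thus $\Sigma$ contains crossed tables $\pi^1,\pi^2$.

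Let $\det$ denote a $2\times2$ minor that is nonzero at $\pi^1+\pi^2$. Define a bilinear form by
$$\det(X-\tau X')=\det X-\tau[X,X']+\tau^2\det X'. \tag{11}$$
Then $[\pi^1,\pi^2]\neq0$. Choose disjoint closed balls $N_1,N_2$ of positive tables around $\pi^1,\pi^2$, with $|[X,X']|$ bounded away from zero on $N_1\times N_2$.

The sets $U_i=\{u:\pi_u\in N_i\}$ have positive probability. Let $\rho=\nu(\cdot\mid U_1)$, and let $\bar\pi\in N_2$ be the mean profile on $U_2$. Define
$$K'_u=(1-\varepsilon)K_u+\varepsilon\rho K\quad(u\in U_2),\qquad K'_u=K_u\quad(u\notin U_2).$$
Thus $\|K'_u-K_u\|\le2\varepsilon$.

The operator $\Pi\sigma=\sigma|_{U_2}-\sigma(U_2)\rho$ is idempotent, and $\sigma K'=(\sigma-\varepsilon\Pi\sigma)K$. The operator $\mathrm{Id}-\varepsilon\Pi$ has inverse $\mathrm{Id}+\frac{\varepsilon}{1-\varepsilon}\Pi$, so completeness is preserved.

Apply this inverse to each entry of $\pi_u\nu(du)$. The resulting measure gives the original observed law under $K'$. Its density with respect to $\nu$ is $\pi_u/(1-\varepsilon)$ on $U_2$, is unchanged outside $U_1\cup U_2$, and on $U_1$ equals
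$$\pi_u-\tau\bar\pi,\qquad \tau=\frac{\varepsilon\,\nu(U_2)}{(1-\varepsilon)\,\nu(U_1)} .$$
For small $\varepsilon$ this is positive, and by Eq. (11) it has rank at least two almost everywhere on $U_1$.

(ii) Suppose that $Z^\star$ is independent of $E$. Invariance gives $E\perp\!\!\!\perp(Y,Z)$, that is,
$$p(e,y,dz)=p(e)\sum_{e'}p(e',y,dz).$$
In an equivalent model with a complete channel, the same linear relation holds for the latent measures $p(e,y,du)$. Hence $E\perp\!\!\!\perp(Y,Z^\star)$ in that model, which implies invariance. If instead $Z^\star$ is independent of $Y$, exchange the roles of $E$ and $Y$. ∎

The models in part (ii) all satisfy $Y\perp\!\!\!\perp E\mid Z$. Part (i) therefore covers every positive model shown to be ambiguous by [1, Theorem 3], and it needs neither a lossy representation nor an observed gap. Shahin et al. show that ambiguity is typical for finite state spaces. For positive models with complete channels, Theorem 3 gives the exact exceptional set on every state space.

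### 4.5 One degree of violation determines all the others

Let $\mathcal K$ be any class of channels, with arbitrary state spaces and no matroid condition. Let $\mathcal M_+(\mathcal K)$ contain the positive models with a channel in $\mathcal K$.

A *degree of violation* is a quantity $\int\phi(\pi_u)\,\nu(du)$, where $\phi$ is bounded and continuous on positive profiles, vanishes on those of rank one, and is not identically zero. Examples are $I(Y;E\mid Z^\star)$ and the average site effect
$$\int\bigl[p(Y=1\mid u,E=1)-p(Y=1\mid u,E=0)\bigr]\,\nu(du).$$

**Theorem 4 (identification of the degree of violation).** *The following are equivalent.*

*(i) Some degree of violation is identifiable over $\mathcal M_+(\mathcal K)$.*

*(ii) The entire law of $\pi_{Z^\star}$ is identifiable over $\mathcal M_+(\mathcal K)$.*

*(iii) Whenever $K,K'\in\mathcal K$ and finite nonnegative measures satisfy $\alpha K=\alpha'K'$ and $\beta K=\beta'K'$, we have $\|\alpha-\beta\|=\|\alpha'-\beta'\|$.*

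*Proof.* Clearly (ii) implies (i).

Assume (iii), and split a table $c$ into its positive and negative parts. Apply (iii) to the measures $\langle c^\pm,\pi_u\rangle\,\nu(du)$ in two equivalent models. This shows that $\int|\langle c,\pi_u\rangle|\,d\nu$ is identified. Replacing $c$ by $c-s\mathbf 1$ and taking the right derivative in $s$ identifies $2\nu\{\langle c,\pi_u\rangle\le s\}-1$. The Cramér–Wold theorem gives (ii).

Assume (i) for a function $\phi$, and take measures as in (iii), not all zero. Scale them so that $\nu=\alpha+\beta$, and hence $\nu'=\alpha'+\beta'$, has mass one. Let $\sigma$ be the law of $d\alpha/d\nu$ under $\nu$, minus the law of $d\alpha'/d\nu'$ under $\nu'$. It is a signed measure on $[0,1]$.

Extend $\phi$ to a function $\Phi$ on all positive tables by homogeneity of degree one. If the tables $B$ and $B+sC$ are positive, then $B\nu+sC\alpha$ and $B\nu'+sC\alpha'$ define equivalent positive models with the same normalizing constant. Therefore
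$$\int\Phi(B+sxC)\,\sigma(dx)=0 .$$

Multiply by a smooth function $\psi(B)$ with compact support among the positive tables, and integrate over $B$. After a change of variables, $n$ differentiations at $s=0$ give
$$\Bigl(\int x^n\,\sigma(dx)\Bigr)\Bigl(\int\Phi(B)\,\partial_C^{\,n}\psi(B)\,dB\Bigr)=0$$
for every $C$ and $\psi$.

If the $n$th moment of $\sigma$ were nonzero, all distributional derivatives of $\Phi$ of order $n$ would vanish. Then $\Phi$ would be a polynomial, and by homogeneity it would be linear. It vanishes on the positive rank-one tables, which span all tables, so it would be zero. This contradicts the choice of $\phi$.

Thus every moment of $\sigma$ vanishes, and $\sigma=0$. Finally,
$$\|\alpha-\beta\|-\|\alpha'-\beta'\|=\int|2x-1|\,\sigma(dx)=0. \qquad\blacksquare$$

Mazaheri et al. [5] separate identification of an average effect from identification of its distribution by allowing proxies direct links to treatment and outcome. Theorem 4 shows that, without such links, no restriction on the channel alone produces this separation.

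## 5 Discussion

### 5.1 What researchers should check

A claim that cross-site data identify a shared mechanism should come with a measurement assumption that passes the relevant criterion.

| What is assumed | Consequence | Basis |
|---|---|---|
| A family of laws, or state-specific constraints | Invariance is identified exactly when the states can be counted from $Z$ | Theorem 1 |
| A small positive bound on error rates | Invariance is not identified | Corollary 1 |
| $k$ states and independent separating tests | $2k-2$ tests are necessary and sufficient | Theorem 2 |
| The same, with diverse case mix and outcomes | The requirement can fall to $k$, but no lower | Theorem 2 |
| A complete channel known up to a positive tolerance | Every positive invariant model with both dependencies is ambiguous | Theorem 3 |

### 5.2 Selectively ordered tests

Suppose that a panel is ordered with a positive probability that depends only on state and site. Restricting to tested patients multiplies each row of $W_u$ by a positive number and leaves its rank unchanged. Theorem 2 therefore applies among tested patients, and its conclusion about invariance transfers to the whole population. Shahin et al. caution that ordering can erase the case-mix difference on which their two-test argument relies. With $a=b=1$, no such difference is needed.

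## 6 Limitations

All results assume a finite outcome and a channel that is shared across sites and independent of the outcome given the state. Theorem 1 requires finitely many states and the matroid axioms, and Theorems 3 and 4 concern positive models.

Theorem 2 takes $k$ as known and is a guarantee for every model in the class, so particular models may need fewer tests. Its side condition is used only at $R=2k-a-b$. We leave that single value undecided when $a,b\ge2$, $a+b<k$, and every $\kappa_j\ge3$. We do not study sampling error or compute the identified set for a given observed law.

## 7 Conclusion

The non-identifiability found by Shahin et al. is one side of an exact boundary. Under the measurement assumptions of Definition 2, either the representation reveals the number of states and every site-specific mechanism is identified, or some invariant model is indistinguishable from one with a nearly maximal site effect within a state. For independent separating tests, the boundary lies at $2k-2$ tests, and Theorem 2 gives its exact position when case mix and outcome are known to vary.
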